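# Short Proofs for the Information Capacity of the Hopfield Model

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Abu-Mostafa and St. Jacques showed that a Hopfield network of $N$ neurons, with real thresholds and symmetric zero-diagonal real weights, has an information capacity of order $N^3$ bits. Capacity here is the logarithm of the number of distinct transition maps. A self-contained proof is given, with one short argument for each bound and a better constant in each. Their bound of $N$ on the number of arbitrary stable states, for zero-diagonal weights, is derived in three sentences from a known observation. A refinement of the first proof shows that the capacity is $N^3/2+O(N^2\log N)$ bits.**

## I. Introduction

The weights of a neural network are real numbers, but its behavior reveals only finitely many bits about them. For the associative memory of Hopfield [9], Abu-Mostafa and St. Jacques [1] proved that the number of such bits is of order $N^3$. They also proved that if every set of $K\le 2^{N-1}$ states can be made stable, then $K\le N$.

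Both of their proofs depend on counting threshold functions. The upper bounds come from a recurrence for the regions of a hyperplane arrangement. The lower bound quotes an estimate of Muroga (see [14]) and applies it to an off-diagonal block of the weight matrix, where symmetry does not interfere. The shortest earlier route to the cubic estimate that we know follows the same plan with the textbook bounds [2]. Its lower bound needs an induction on the number of inputs, with a perturbation of the weights at each step.

In this note, we prove the cubic estimate directly. We write integers into the weights and read each one back by comparing it with a binary number held in other neurons. There is no induction, perturbation, or preliminary count of threshold functions. Comparison by weights $1,2,4,\ldots$ is a standard device of threshold logic, and selecting the number to be read is akin to the multiplexing of Baldi and Vershynin [5]. For the upper bound, we apply an argument of Chow [7] to the whole network at once. No outside result on threshold functions is assumed.

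Our claim to a new simplification concerns this cubic estimate. We also prove the bound $K\le N$ at full strength, and much more briefly than in [1]. However, the arguments for that bound are known, and we do not claim to improve on the simplest of them.

Section II fixes the notation. Section III proves the cubic estimate, and Section IV treats stable states. The Appendix, on which neither section depends, determines the leading constant of the capacity.

## II. The Hopfield Model

A network is specified by a real symmetric $N\times N$ matrix $W$ with zero diagonal and a real vector $\boldsymbol t$. When neuron $i$ is updated in the state $\boldsymbol u\in\{-1,+1\}^N$, it takes the value

$$\operatorname{sgn}\Big(\sum_j w_{ij}u_j-t_i\Big),\qquad \operatorname{sgn}0=+1.$$

The argument of $\operatorname{sgn}$ is the *field* of the neuron. A state is *stable* if no update changes it.

For counting, it is convenient to write "off" and "on" as $0$ and $1$. Put $x_j=(u_j+1)/2$ and $\theta_i=(t_i+\sum_j w_{ij})/2$. Up to a factor of two, the field becomes

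$$h_i(\boldsymbol x)=\sum_j w_{ij}x_j-\theta_i .$$

Choosing $(W,\boldsymbol t)$ is equivalent to choosing $(W,\boldsymbol\theta)$. We say that neuron $i$ *fires*, and write $f_i(\boldsymbol x)=1$, if $h_i(\boldsymbol x)\ge0$. Otherwise $f_i(\boldsymbol x)=0$. The *transition map* of the network is $f=(f_1,\ldots,f_N)$.

## III. Information Capacity

As in [1], the information capacity $C$ is the logarithm of the number of distinct transition maps of networks with $N$ neurons. All logarithms are to base 2.

*Theorem 1:* If $N=n+m$ with positive integers $n$ and $m$, then

$$m\binom n2\;\le\; C\;\le\;\frac{N(N+1)^2}{2}.$$

In particular, the choice $m=\lfloor N/3\rfloor$ shows that $C=\Theta(N^3)$.

*Proof of the lower bound:* Take $n$ *data* neurons and $m$ *reference* neurons. Join each pair $i,j$ of data neurons by an arbitrary weight $w_{ij}\in\{0,\ldots,2^m-1\}$. Join the reference neurons to every data neuron by the weights $-1,-2,\ldots,-2^{m-1}$, respectively. Set all other weights and all $\theta_i$ to zero. If $j$ is the only data neuron that is on, and the reference neurons hold the binary digits of $r\in\{0,\ldots,2^m-1\}$, then a data neuron $i\ne j$ has the field

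$$w_{ij}-r .$$

Thus $w_{ij}$ is the largest $r$ for which neuron $i$ fires. The $2^{m\binom n2}$ choices of weights therefore give distinct transition maps. ∎

*Proof of the upper bound:* To a transition map $f$, attach the $N(N+1)/2$ integers

$$a_i=\sum_{\boldsymbol x}f_i(\boldsymbol x),\qquad b_{ij}=\sum_{\boldsymbol x}\big(f_i(\boldsymbol x)x_j+f_j(\boldsymbol x)x_i\big)\quad(i<j).$$

Each lies between $0$ and $2^N$, and so fits in $N+1$ bits. It suffices to show that they determine $f$. Let $f$ come from a network with fields $h_i$, and let $f'$ have the same integers. Then

$$\sum_{i,\boldsymbol x}\big(f_i(\boldsymbol x)-f'_i(\boldsymbol x)\big)h_i(\boldsymbol x)=\sum_{i<j}w_{ij}(b_{ij}-b'_{ij})-\sum_i\theta_i(a_i-a'_i)=0 .$$

Since $f_i=1$ exactly where $h_i\ge0$, every term on the left is nonnegative, and hence zero. Where $f_i=0$ we have $h_i<0$, which forces $f'_i=0$. So $f'_i\le f_i$ everywhere, and $a'_i=a_i$ gives $f'_i=f_i$. ∎

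The coefficients of $N^3$ in these bounds are $2/27\approx0.074$ and $1/2$. Those obtained in [1] are about $0.041$ and $1$.

## IV. Stable States

We return to the $\pm1$ notation. In this section, as in the theorem of [1], $W$ has zero diagonal but need not be symmetric.

*Theorem 2:* Let $1\le K\le2^{N-1}$. Suppose that for every set of $K$ vectors in $\{-1,+1\}^N$, some real zero-diagonal $W$ and real $\boldsymbol t$ make all of them stable. Then $K=1$, and in particular $K\le N$.

*Proof:* If $K\ge2$, choose a $K$-set containing two vectors that differ only in the first entry. Because $w_{11}=0$, updating neuron 1 gives the same value in both states. That update changes one of them, a contradiction. ∎

The observation that adjacent states cannot both be stable is not ours. We recall it from the literature of the late 1980s, such as [6] and [13], but have not verified its earliest source.

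The proof in [1] gives somewhat more than its theorem states. When $K>N$, all entries except the first may be prescribed in advance. This form also needs no enumeration. It follows from the standard argument for the Vapnik–Chervonenkis dimension of half-spaces (see Dudley [8]), which we give in full.

*Theorem 3:* Let $K>N$ and $\boldsymbol v^1,\ldots,\boldsymbol v^K\in\{-1,+1\}^{N-1}$. There are signs $s_1,\ldots,s_K$ such that no real zero-diagonal $W$ and real $\boldsymbol t$ make all the states $(s_k,\boldsymbol v^k)$ stable.

*Proof:* The $K$ vectors $(1,\boldsymbol v^k)\in\mathbb R^N$ satisfy a nontrivial relation $\sum_k c_k(1,\boldsymbol v^k)=0$. The $c_k$ sum to zero, so at least one is negative. Put $s_k=\operatorname{sgn}c_k$. The field of neuron 1 is an affine function $g$ of the last $N-1$ entries, so

$$\sum_k c_k\,g(\boldsymbol v^k)=0 .$$

If all the states were stable, every term would be nonnegative and the terms with $c_k<0$ would be positive. This is impossible. ∎

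Keeping the states far apart does not rescue the storage of arbitrary sets. For $N\ge3$, take sign vectors $\boldsymbol a,\boldsymbol b$ of lengths $\lfloor (N-1)/2\rfloor$ and $\lceil (N-1)/2\rceil$. The states

$$(1,\boldsymbol a,\boldsymbol b),\quad(1,-\boldsymbol a,-\boldsymbol b),\quad(-1,\boldsymbol a,-\boldsymbol b),\quad(-1,-\boldsymbol a,\boldsymbol b)$$

have pairwise Hamming distances at least $N/2$. Adding the fields of neuron 1 shows that stability of the first two requires $-2t_1\ge0$, while stability of the last two requires $-2t_1<0$. This is the familiar exclusive-or obstruction [12].

## V. Conclusion

The cubic capacity of the Hopfield model was derived from two facts: order $N^2$ weights of order $N$ bits each can be read from the transitions, and order $N^2$ integers of $N+1$ bits each determine the transitions. The bound on arbitrary stable states was derived from the zero diagonal alone. Neither proof needs a prior count of threshold functions.

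## Appendix: Enumeration of Networks

Zuev [16] proved that there are $2^{n^2(1+o(1))}$ threshold functions of $n$ variables, using hyperplane arrangements and a theorem of Odlyzko on random sign vectors. Kahn, Komlós, and Szemerédi [11] sharpened the estimate. Recent work that counts intersections of hyperplanes includes [3] and [15]. For directed networks, whose rows can be chosen independently, Zuev's theorem gives a capacity of $(1+o(1))N^3$ (see Baldi and Vershynin [4]). We do not know an earlier proof of the corresponding constant for symmetric networks.

The construction of Section III spends a third of the neurons on reading. We show that about $\log N$ are enough for most choices of weights. The tool is the pairwise independence of random modular subset sums, familiar from hashing (see, for example, [10]).

*Theorem 4:* For symmetric zero-diagonal networks, $C=N^3/2+O(N^2\log N)$.

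*Proof:* Theorem 1 gives the upper bound. For the lower bound, let $N$ be large and put

$$\ell=\lceil\log N\rceil,\qquad n=N-\ell-1,\qquad p=\Big\lfloor \frac{2^{n-1}}{2n^3}\Big\rfloor,\qquad \mu=\frac{2^{n-1}}p\ge2n^3 .$$

Take $n$ data neurons. Choose their weights $w_{ij}=w_{ji}$ $(i<j)$ and thresholds $\theta_i$ independently and uniformly from $\{0,\ldots,p-1\}$. Join the remaining $\ell+1$ neurons to every data neuron by the weights $-p,-2p,\ldots,-2^{\ell-1}p$ and $-1$, respectively. Set all other parameters to zero.

Fix a data neuron $i$, and let $\boldsymbol x\in\{0,1\}^{n-1}$ be the state of the other data neurons. The field of neuron $i$ is

$$g(\boldsymbol x)-py-z,\qquad\text{where}\quad g(\boldsymbol x)=\sum_{j\le n,\;j\ne i}w_{ij}x_j-\theta_i ,$$

and $y\in\{0,\ldots,2^\ell-1\}$ and $z\in\{0,1\}$ are held by the remaining neurons. Since $g$ is integer-valued, $g(\boldsymbol x)=py$ exactly when neuron $i$ fires for $z=0$ but not for $z=1$. Also $-p<g<np$, so every multiple of $p$ that $g$ attains is $py$ for an available $y$. Hence the transition map determines the set

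$$S=\{\boldsymbol x:\ p\text{ divides }g(\boldsymbol x)\}$$

and the values of $g$ on $S$.

Now $g(\boldsymbol x)$ is a linear function of $\boldsymbol v(\boldsymbol x)=(1,\,2\boldsymbol x-\boldsymbol 1)\in\{-1,+1\}^n$. Call neuron $i$ *readable* if the vectors $\boldsymbol v(\boldsymbol x)$, $\boldsymbol x\in S$, span $\mathbb R^n$. In that case the transition map determines $g$, and with it the weights and threshold of neuron $i$.

The events $\boldsymbol x\in S$ have probability $1/p$ and are pairwise independent. Indeed, for $\boldsymbol x\ne\boldsymbol x'$, the difference $g(\boldsymbol x)-g(\boldsymbol x')$ depends only on the weights and contains one of them with coefficient $\pm1$, so it is uniform modulo $p$. Given all the weights, $g(\boldsymbol x)$ is still uniform modulo $p$ because of $\theta_i$.

Consider the $n\times n$ matrix

$$G=\sum_{\boldsymbol x\in S}\boldsymbol v(\boldsymbol x)\boldsymbol v(\boldsymbol x)^{T}.$$

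The same sum over all $\boldsymbol x$ equals $2^{n-1}I$, so $\mathbb E\,G=\mu I$. By pairwise independence, each entry of $G$ has variance at most $\mu$. In the Frobenius norm, therefore,

$$\mathbb E\,\|G-\mu I\|^2\le n^2\mu .$$

If neuron $i$ is not readable, then $G$ is singular. Thus $G-\mu I$ has the eigenvalue $-\mu$, and $\|G-\mu I\|^2\ge\mu^2$. By Markov's inequality, this has probability at most $n^2/\mu\le1/(2n)$.

By the union bound, all $n$ data neurons are readable for at least half of the $p^{n(n+1)/2}$ choices of parameters. These choices give distinct transition maps. Since $n$ and $\log p$ are both $N-O(\log N)$,

$$C\ge\frac{n(n+1)}2\log p-1=\frac{N^3}2-O(N^2\log N).\qquad∎$$

Applied to one data neuron, this proof gives at least $p^n/2=2^{N^2-O(N\log N)}$ threshold functions of $N-1$ variables. It thus also proves the lower bound in Zuev's theorem.
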